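# A short proof of selection consistency for single-index varying-coefficient models, with a corrected tuning condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lai et al. (2021, Theorem 1) state that a local linear group LASSO finds the zero and the constant coefficients of a single-index varying-coefficient model of fixed dimension. We give a short proof from one convexity lemma and one moment bound. It uses their regularity conditions, a given index vector within $O(n^{-1/2})$ of the truth, and a bandwidth of order $n^{-1/5}$. The assertions about zero coefficients are obtained under the published tuning conditions. The assertion about nonzero constants is false under those conditions alone. We prove it under one further condition on a ratio of penalties. For nonrandom penalties, this condition is necessary if the assertion is to hold in all models. The adaptive weights of Lai et al. satisfy it automatically, so for those weights their theorem holds as stated.

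**Keywords** Group LASSO · Local linear smoothing · Selection consistency · Single-index varying-coefficient model

## 1 Introduction

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be independent copies of $(Y,X,Z)$, where

$$Y=g^\top(X^\top\beta_0)Z+\varepsilon. \tag{1}$$

Here $X\in R^p$ and $Z\in R^q$ have fixed dimensions, $\beta_0$ is a unit vector, $g=(g_1,\dots,g_q)^\top$ is unknown, $E(\varepsilon|X,Z)=0$ and $Var(\varepsilon|X,Z)=\sigma^2<\infty$. To decide which $g_k$ vanish and which are constant, Lai et al. (2021) put group penalties on the levels and slopes of a local linear fit. Their Theorem 1, on which their other results build, says that the null levels and slopes are estimated as exactly zero with probability tending to one.

Their method extends the local constant procedure of Wang and Xia (2009). Related kernel methods for an observed index are studied by Hu and Xia (2012), Wang and Kulasekera (2012), Li et al. (2015) and Lee and Mammen (2016). Feng and Xue (2015) treat model (1) with splines. The only proof of the theorem known to us is the original one. It combines a localization argument, a uniform convergence lemma of Wang and Xia (2009), separate score expansions for zero and constant coefficients, a result of Hunter and Li (2005), and nested block matrix inversions.

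The proof below applies one deterministic lemma twice, first to the whole fit and then to the levels alone. It needs control of the design only at the $n$ sample points, which a moment inequality and a union bound provide. A single inequality then carries exact zeros to the whole index range. The argument also shows that one of the published assertions needs an additional tuning condition, and we determine that condition exactly.

The deterministic lemma is the usual combination of the LASSO basic inequality with the optimality conditions; see, for example, van de Geer et al. (2011). Deriving sparsity from a rate in this way follows Fan and Li (2001) and Wang and Xia (2009). Our counterexample uses the mechanism behind the irrepresentable condition (Zhao and Yu 2006; Zou 2006; Bach 2008). We have not seen the shifted comparison point used for the levels, or the correction, elsewhere.

Section 2 states the results, Sect. 3 gives an explicit counterexample, and Sect. 4 discusses their scope. The proofs are in the Appendix.

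## 2 The selection procedure and its consistency

### 2.1 Variable selection for nonparametric components

Let $\mathbf B_n$ be the set of unit vectors within $C_0n^{-1/2}$ of $\beta_0$. Given $\beta\in\mathbf B_n$, put $t_i=X_i^\top\beta$ and $K_h(\cdot)=h^{-1}K(\cdot/h)$. The estimates $\hat g_\lambda(t_j)=\hat a_j$ and $\hat g'_\lambda(t_j)=\hat b_j$ minimize

$$Q_\lambda=\sum_{j=1}^n\sum_{i=1}^n\big[Y_i-\{a_j+b_j(t_i-t_j)\}^\top Z_i\big]^2K_h(t_i-t_j)+\sum_{k=1}^q\big(\lambda_{1k}\|c_k\|+\lambda_{2k}\|d_k\|\big), \tag{2}$$

where $c_k=(a_{1k},\dots,a_{nk})^\top$, $d_k=(b_{1k},\dots,b_{nk})^\top$ and $\lambda_{1k},\lambda_{2k}\ge0$.

At any other point $t$, the estimates come from the local quadratic approximation of (2). They are the limits, as $m\to\infty$, of the minimizers in $(a,b)$ of

$$\sum_{i=1}^n\big[Y_i-\{a+b(t_i-t)\}^\top Z_i\big]^2K_h(t_i-t)+\sum_{k=1}^q\Big(\frac{\lambda_{1k}a_k^2}{2\|c_k^{(m)}\|}+\frac{\lambda_{2k}b_k^2}{2\|d_k^{(m)}\|}\Big), \tag{3}$$

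where the nonzero vectors $c_k^{(m)},d_k^{(m)}$ tend to the minimizing vectors $\hat c_k,\hat d_k$ of (2). Lai et al. (2021) use the iterates of their algorithm here (see Remark 4). Any such sequences will do for us, and positive factors in the ridge terms that do not depend on $m$ make no difference.

Suppose that $g_1,\dots,g_{d_0}$ are nonconstant on the support of $X^\top\beta_0$, that $g_{d_0+1},\dots,g_{q_0}$ are nonzero constants, and that the remaining $g_k$ vanish. The regularity conditions are those of Lai et al. (2021).

- *C1* $X$ has compact support. On its support interval $\mathbf T_\beta$, the density $f$ of $X^\top\beta$ lies between two positive constants and has two continuous derivatives.
- *C2* Each $g_k$ has two continuous derivatives.
- *C3* $K$ is a bounded symmetric density with finite moments of all orders.
- *C4* $E|Y|^{2s}+E\|Z\|^{2s}<\infty$ for every $s>2$.
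- *C5* $D_1(t)=E(ZZ^\top|X^\top\beta=t)$ is invertible and has two bounded continuous derivatives, and $E(\|Z\|^4|X^\top\beta=t)$ is bounded.

We make explicit some conventions that are tacit in the original proof. The support $\mathbf T_\beta$ is an interval. The bounds in C1 and C5, including those on $f'$ and $D_1^{-1}$, are uniform over $\mathbf B_n$. The bandwidth has exact order $n^{-1/5}$, and $\beta$ and $h$ are nonrandom until Sect. 2.2. We write $\mathbf T=\bigcup_{\beta\in\mathbf B_n}\mathbf T_\beta$.

Define

$$\phi_n=\max_{k\le q_0}\lambda_{1k},\quad \phi_n'=\max_{k\le q_0}\lambda_{2k},\quad \varphi_n=\min_{k>q_0}\lambda_{1k},\quad \varphi_n'=\min_{k>q_0}\lambda_{2k},\quad \psi_n=\min_{d_0<k\le q_0}\lambda_{2k}.$$

An empty maximum is $0$ and an empty minimum is $\infty$. The penalties may be random, in which case limits are in probability. The published tuning conditions are

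$$n^{-11/10}\max(\phi_n,\phi_n')\to0,\qquad n^{-11/10}\min(\varphi_n,\varphi_n')\to\infty,\qquad n^{-9/10}\psi_n\to\infty. \tag{4}$$

The additional condition is

$$\chi_n/\psi_n\to0,\qquad\text{where }\chi_n=\max_{k\le d_0}\lambda_{2k}. \tag{5}$$

**Theorem 1** *Assume C1–C5, $h\asymp n^{-1/5}$ and (4). Then*

(i) *$P(\sup_{t\in\mathbf T}|\hat g_{\lambda k}(t)|=0)\to1$ for $q_0<k\le q$;*

(ii) *$P(\sup_{t\in\mathbf T}|\hat g'_{\lambda k}(t)|=0)\to1$ for $q_0<k\le q$, and also for $d_0<k\le q_0$ if (5) holds.*

The published theorem is this statement without (5). If $d_0=0$ or $d_0=q_0$, then (5) is automatic and the two statements coincide. In all other cases, (5) cannot be weakened for nonrandom penalties.

**Theorem 2** *Let $1\le d_0<q_0\le q$, let $K$ satisfy C3, and let $h\asymp n^{-1/5}$. Suppose that nonrandom penalties satisfy (4) but not (5). Then, for any $\sigma^2\ge0$, there is a model satisfying C1–C5 in which, even with $\beta=\beta_0$,*

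$$\liminf_{n\to\infty}P\Big(\sup_{t\in\mathbf T}|\hat g'_{\lambda k}(t)|=0\Big)=0\quad\text{for some }d_0<k\le q_0.$$

**Remark 1** In place of (4), the proof of Theorem 1 uses only its consequences

$$\phi_n+\chi_n=O_p(n^{11/10}),\qquad\frac{\varphi_n}{n^{11/10}}\to\infty,\qquad\frac{\varphi_n'}{n^{9/10}+\chi_n}\to\infty,\qquad\frac{\psi_n}{n^{9/10}}\to\infty. \tag{6}$$

**Remark 2** The discrepancy can be traced to display (9) of Lai et al. (2021). A perturbation of order $\alpha_n$ in $hb_j$ is entered in the penalty as a perturbation of order $\alpha_n$ in $b_j$, whereas its order is $\alpha_n/h$.

### 2.2 Estimated single-index parameters

For regular kernels, including the Epanechnikov kernel, the index vector and the bandwidth may be computed from the same sample.

**Corollary 1** *Suppose also that $K$ is Lipschitz with compact support, and fix $0<C_1<C_2$. Then Theorem 1 and Remark 1 hold for arbitrary data-dependent $\beta\in\mathbf B_n$ and $h\in[C_1n^{-1/5},C_2n^{-1/5}]$.*

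### 2.3 Choice of the tuning parameters

Let $\tilde c_k,\tilde d_k$ be the unpenalized estimates. For $\lambda_{10},\lambda_{20}>0$, the weights used by Lai et al. (2021) are

$$\lambda_{1k}=\frac{\lambda_{10}}{n^{-1/2}\|\tilde c_k\|},\qquad\lambda_{2k}=\frac{\lambda_{20}}{n^{-1/2}\|\tilde d_k\|}. \tag{7}$$

An infinite weight forces its group to zero, and so acts like a sufficiently large finite one.

**Corollary 2** *Assume C1–C5, and let $\beta$ and $h$ be as in Theorem 1 or Corollary 1. The weights (7) satisfy (5). Hence under (4) alone, (i) holds for all $k>q_0$ and (ii) holds for all $k>d_0$. The same conclusions hold if (4) is replaced by $n^{-7/10}\min(\lambda_{10},\lambda_{20})\to\infty$ and $\max(\lambda_{10},\lambda_{20})=O(n^{11/10})$.*

## 3 An example

**Example 1** Let $X$ be uniform on the unit sphere of $R^3$, so that $X^\top\beta$ is uniform on $[-1,1]$ for every unit vector $\beta$. Let $\xi_0,\xi_1,\xi_2$ be standard normal, independent of each other and of $X$, and put

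$$Z_1=\xi_1,\qquad Z_2=2\xi_1+\xi_2,\qquad Y=(X^\top\beta_0)Z_1+Z_2+\sigma\xi_0.$$

Take $\beta=\beta_0$, $h=n^{-1/5}$, any kernel satisfying C3, and all four penalties equal to $n$. Then C1–C5 and (4) hold, and $g_2\equiv1$. Yet the proof of Theorem 2 gives $P(\hat d_2=0)\to0$. Since $Z_2$ is correlated with $Z_1$ and has a larger scale, the fit saves penalty by moving part of the slope of $g_1$ to $g_2$.

Penalizing $h\|d_k\|$ or $h^2\|d_k\|$ instead of $\|d_k\|$ would not rescue the published statement. With $\sigma=0$ and $\lambda_{11}=\lambda_{12}=0$, the same failure occurs for every positive sequence $\lambda_{21}=\lambda_{22}=o(n^{11/10})$.

## 4 Discussion

The slope penalty on a varying coefficient adds to the noise against which the other slopes are thresholded. This is why (5) is needed. The zero levels need no such condition, because an error in one slope is absorbed, to first order, by the level of the same coefficient. This holds at the boundary of the index range as well as in its interior.

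We have treated selection in fixed dimension only. We make no claim about the limit distributions or the second-stage estimator in Theorems 2 and 3 of Lai et al. (2021), or about their BIC criteria.

## Appendix: Technical proofs

Throughout, $C$ denotes a constant that may change from line to line.

**Lemma 1** *Let a Euclidean space be split into orthogonal blocks, $x=(x^1,x^2,\dots)$. Let $H$ be symmetric with eigenvalues in $[1/L,L]$, let $w_k\ge0$, and let $\hat x$ minimize*

$$\tfrac12\langle x-x_*,H(x-x_*)\rangle-\langle e,x-x_*\rangle+\sum_kw_k\|x^k\|. \tag{8}$$

*Put $\rho=\|e\|+\sum_{k:\,x_*^k\ne0}w_k$. Then $\|\hat x-x_*\|\le2L\rho$, and $\hat x^k=0$ whenever $w_k>3L^2\rho$.*

**Proof** Let $\Delta=\hat x-x_*$. Comparing the values of (8) at $\hat x$ and $x_*$ gives $\|\Delta\|^2/(2L)\le\rho\|\Delta\|$. By optimality, the negative gradient $r=e-H\Delta$ of the quadratic part satisfies

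$$\|r^k\|\le w_k,\quad\text{with equality if }\hat x^k\ne0. \tag{9}$$

Since $\|r\|\le\rho+2L^2\rho\le3L^2\rho$, the second claim follows. □

To put (2) in this form, let $u_{ij}=(t_i-t_j)/h$, $\tilde Z_{ij}=(Z_i^\top,u_{ij}Z_i^\top)^\top$, $\eta_j=(a_j^\top,hb_j^\top)^\top$ and $\eta_{0j}=(g^\top(t_j),hg'^\top(t_j))^\top$. Define

$$S_{lj}=\frac1{nh}\sum_iu_{ij}^lK(u_{ij})Z_iZ_i^\top,\qquad\Omega_j=\begin{pmatrix}S_{0j}&S_{1j}\\S_{1j}&S_{2j}\end{pmatrix},\qquad e_j=\frac1{nh}\sum_iK(u_{ij})\tilde Z_{ij}(Y_i-\tilde Z_{ij}^\top\eta_{0j}).$$

For an array $v=(v_1,\dots,v_n)$, put $\|v\|_n^2=n^{-1}\sum_j\|v_j\|^2$. Its block $v^k$ collects the $k$th coordinates of the $v_j$. For $v_j\in R^{2q}$, we write $v_j^a$ and $v_j^b$ for the upper and lower halves.

**Lemma 2** *Under C1–C5 and $h\asymp n^{-1/5}$, there is a constant $L$ such that, with probability tending to one, for all $j$ and suitable scalars $\tau_j$,*

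$$L^{-1}I\le\Omega_j\le LI,\qquad\|S_{4j}\|\le L,\qquad\|S_{1j}-\tau_jS_{0j}\|\le Lh. \tag{10}$$

*Moreover, $\|e\|_n=O_p(h^2)$.*

**Proof** We use the Marcinkiewicz–Zygmund inequality in the following form (Petrov 1995, Chap. 2). For at most $n$ independent centered vectors $\zeta_i$ of fixed dimension and $s\ge2$,

$$E\Big\|\frac1n\sum_i\zeta_i\Big\|^s\le C_sn^{-s/2-1}\sum_iE\|\zeta_i\|^s. \tag{11}$$

Put $M=fD_1$, $I_j=(\mathbf T_\beta-t_j)/h$ and $\mu_{lj}=\int_{I_j}u^lK(u)\,du$. Fix $0\le l\le4$ and let $W_{ij}=h^{-1}u_{ij}^lK(u_{ij})Z_iZ_i^\top$. By C1 and C3, $E|u_{ij}^lK(u_{ij})|^{2s}$ is bounded. So C4 and the Cauchy–Schwarz inequality give $E\|W_{ij}\|^s\le Ch^{-s}$. Given $t_j$, the $W_{ij}$ with $i\ne j$ are independent. Since $M$ is Lipschitz, their mean is

$$\int_{I_j}u^lK(u)M(t_j+hu)\,du=\mu_{lj}M(t_j)+O(h).$$

Hence $S_{lj}=\mu_{lj}M(t_j)+O(h)+R_j$, where $R_j$ consists of the centered terms and $W_{jj}/n$. By (11), $E\|R_j\|^s\le C(\sqrt nh)^{-s}$. Therefore

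$$\max_j\|S_{lj}-\mu_{lj}M(t_j)\|\le Ch \tag{12}$$

outside an event of probability at most $Cn(\sqrt nh^2)^{-s}=O(n^{1-s/10})$. Take $s=12$.

On the event (12),

$$\Omega_j=\Lambda_j\otimes M(t_j)+O(h),\qquad\Lambda_j=\int_{I_j}(1,u)^\top(1,u)K(u)\,du.$$

Fix $u_0$ with $\int_0^{u_0}K>0$. For large $n$, every $I_j$ contains $[0,u_0]$ or $[-u_0,0]$. So the eigenvalues of $\Lambda_j$, like those of $M(t_j)$, lie between two positive constants. This proves (10), with $\tau_j=\mu_{1j}/\mu_{0j}$.

Next, let $N_j=(nh)^{-1}\sum_iK(u_{ij})\tilde Z_{ij}\varepsilon_i$. Taylor's formula and $\|\beta-\beta_0\|=O(h^2)$ give

$$|Y_i-\tilde Z_{ij}^\top\eta_{0j}-\varepsilon_i|\le Ch^2(1+u_{ij}^2)\|Z_i\|.$$

Consequently, and because $K$ is bounded,

$$\|e_j-N_j\|\le Ch^2\,\mathrm{tr}(S_{0j}+S_{4j}),\qquad E\big(\|N_j\|^2\,\big|\,(X_i,Z_i)_{i\le n}\big)\le\frac{C}{nh}\,\mathrm{tr}\,\Omega_j.$$

The event (10) depends only on the covariates, and $(nh)^{-1}\asymp h^4$. Thus $\|e\|_n=O_p(h^2)$. □

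**Proof of Theorem 1** Assume (6) and work on the event (10). Up to an additive constant, $Q_\lambda/(2n^2)$ is (8) for the norm $\|\cdot\|_n$, with $x=\eta$, $x_*=\eta_0$, $H=\mathrm{diag}(\Omega_j)$ and

$$w_k=\frac{\lambda_{1k}}{2n^{3/2}},\qquad w_{q+k}=\frac{\lambda_{2k}}{2n^{3/2}h},\qquad k=1,\dots,q.$$

*Slopes.* Let $\Delta=\hat\eta-\eta_0$. Lemmas 1 and 2 give

$$\rho=O_p\Big(h^2+\frac{\chi_n}{n^{3/2}h}\Big),\qquad\|\Delta\|_n\le2L\rho=O_p(h),\qquad\frac{\rho}{w_{q+k}}=O_p\Big(\frac{n^{9/10}+\chi_n}{\lambda_{2k}}\Big). \tag{13}$$

The last ratio tends to zero for $k>q_0$, and under (5) also for $d_0<k\le q_0$. For these $k$, Lemma 1 gives $P(\hat d_k=0)\to1$.

*Levels.* Hold the slopes at their fitted values, so that $\hat a$ minimizes the criterion in $a$ alone. The negative gradient of its quadratic part has components

$$e_j^a-S_{0j}\{a_j-g(t_j)\}-S_{1j}\Delta_j^b=e_j^*-S_{0j}(a_j-a_j^*),$$

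where

$$a_j^*=g(t_j)-\tau_j\Delta_j^b,\qquad e_j^*=e_j^a-(S_{1j}-\tau_jS_{0j})\Delta_j^b.$$

So this criterion is again of the form (8), with $a^*$, $e^*$ and $\mathrm{diag}(S_{0j})$ in place of $x_*$, $e$ and $H$. By (10) and (13), $\|e^*\|_n=O_p(h^2)$.

With probability tending to one, $\hat d_k=0$ for all $k>q_0$. Since the $\tau_j$ are scalars, the blocks of $a^*$ with $k>q_0$ then vanish. The new value of $\rho$ is therefore at most $\|e^*\|_n+\sum_{k\le q_0}w_k=O_p(h^2)$. For $k>q_0$ we have $w_k/h^2\asymp n^{-11/10}\lambda_{1k}\to\infty$, and Lemma 1 gives $P(\hat c_k=0)\to1$.

*All $t$.* Comparing the minimum of (3) with its value at $a=b=0$ shows that any minimizer satisfies, for every $t$,

$$\frac{\lambda_{1k}a_k^2}{2\|c_k^{(m)}\|}+\frac{\lambda_{2k}b_k^2}{2\|d_k^{(m)}\|}\le\frac{\sup K}{h}\sum_iY_i^2.$$

The right side depends on neither $t$ nor $m$. If $\hat c_k=0$ and $\lambda_{1k}>0$, it follows that $a_k\to0$ uniformly in $t$ as $m\to\infty$, so $\hat g_{\lambda k}\equiv0$. Likewise, $\hat d_k=0$ and $\lambda_{2k}>0$ imply $\hat g'_{\lambda k}\equiv0$. □

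The proof of Theorem 1 is now complete. The next two remarks are supplements to it.

**Remark 3** Theorem 1 holds without C4. In $S_{lj}$, replace $Z_i$ by $Z_iI(\|Z_i\|^4\le n)$. By C5, this changes nothing with probability tending to one, and it shifts the conditional means by $O(n^{-1/2})$. Now $\|W_{jj}\|/n\le C/(\sqrt nh)$, and $E(\|W_{ij}\|^s|t_j)\le Cn^{s/2-1}h^{1-s}$ for $i\ne j$ and $s\ge2$. Rosenthal's inequality (Petrov 1995, Chap. 2),

$$E\Big\|\sum_i\zeta_i\Big\|^s\le C_s\Big\{\Big(\sum_iE\|\zeta_i\|^2\Big)^{s/2}+\sum_iE\|\zeta_i\|^s\Big\},$$

then gives the same bound on $E\|R_j\|^s$.

**Remark 4** The algorithm obtains $\eta_{(m+1)}$ from $\eta_{(m)}$ by minimizing (3) at $t_1,\dots,t_n$. On the event (10), it converges to $\hat\eta$ whenever it is defined, that is, whenever no denominator vanishes. To see this, let $F=Q_\lambda/(2n^2)$ and $r(\eta)=e-H(\eta-\eta_0)$. As in Hunter and Li (2005), each step minimizes a quadratic majorant that touches $F$ at the current point. Hence

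$$F(\eta_{(m)})-F(\eta_{(m+1)})\ge\frac{\|\eta_{(m+1)}-\eta_{(m)}\|_n^2}{2L},\qquad\|\eta_{(m)}^k\|_n\,r^k(\eta_{(m+1)})=w_k\eta_{(m+1)}^k.$$

By the inequality, the iterates are bounded and their increments vanish. By the identity, each limit point is the unique minimizer of $F$ among arrays supported on its nonzero blocks. There are thus finitely many limit points, and the sequence converges. At a zero block of the limit, $\|r^k\|_n>w_k$ would force $\|\eta_{(m)}^k\|_n$ eventually to increase, which is impossible. So the limit satisfies all the optimality conditions.

**Proof of Theorem 2** Pass to a subsequence, and relabel within the varying and the constant coefficients, so that $\lambda_{21}=\chi_n$, $\lambda_{2q_0}=\psi_n$ and $\gamma\chi_n\ge2\psi_n$ for a constant $\gamma>0$.

Take $X$ as in Example 1, and let $\xi_0,\dots,\xi_q$ be standard normal, independent of each other and of $X$. Put $\varepsilon=\sigma\xi_0$, $Z_{q_0}=\gamma\xi_1+\xi_{q_0}$, and $Z_k=\xi_k$ for $k\ne q_0$. Let $g_k(t)$ equal $t$, $1$ and $0$ in the varying, constant and zero classes respectively. Then C1–C5 hold with $f=1/2$.

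Work on the events (10) and (12). By (4) and (13), $\|\Delta\|_n=o_p(h)$. Since $\|\eta_0^{q+1}\|_n=h$, we have $P(\hat d_1\ne0)\to1$.

Suppose that $\hat d_1\ne0$ and $\hat d_{q_0}=0$, so that $\Delta^{q+q_0}=0$. With $r=e-H\Delta$, put

$$A=r^{q_0}-\gamma r^1,\qquad B=r^{q+q_0}-\gamma r^{q+1}.$$

Row $q_0$ of $D_1$ minus $\gamma$ times row 1 is $E(\xi_{q_0}Z^\top)$, which is the $q_0$th unit vector. Thus (12) gives

$$A_j=-\tfrac12\mu_{0j}\Delta_j^{q_0}+O(\|e_j\|+h\|\Delta_j\|),\qquad B_j=-\tfrac12\mu_{1j}\Delta_j^{q_0}+O(\|e_j\|+h\|\Delta_j\|).$$

The ratios $\mu_{1j}/\mu_{0j}$ are bounded. Using (9) for the lower bound, we obtain

$$w_{q+q_0}\le\gamma w_{q+1}-w_{q+q_0}\le\|B\|_n\le C\big(\|A\|_n+\|e\|_n+h\|\Delta\|_n\big). \tag{14}$$

By (9) and (4), $\|A\|_n\le w_{q_0}+\gamma w_1=o(h^2)$, so the right side is $O_p(h^2)$. But $w_{q+q_0}/h^2\asymp n^{-9/10}\psi_n\to\infty$. Hence $P(\hat d_{q_0}=0)\to0$ along the subsequence. □

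Example 1 is the case $q=q_0=2$, $\gamma=2$, where no subsequence is needed. In its noiseless version, $e=0$, $A=0$, $w_3=w_4>0$ and $\|\Delta\|_n\le2Lw_3=o(h)$. Then (14) reads $w_4\le Chw_4$, which is false for large $n$.

**Proof of Corollary 1** It suffices to prove Lemma 2 uniformly over $\Theta_n=\mathbf B_n\times[C_1n^{-1/5},C_2n^{-1/5}]$. The functions $\kappa_l(u)=u^lK(u)$ are Lipschitz with compact support. With probability tending to one, $n^{-1}\sum_i(\|Z_i\|^2+\varepsilon_i^2)\le n$, and then all $S_{lj}$ and $N_j$ are $O(n^2)$-Lipschitz on $\Theta_n$.

Take an $n^{-3}$-net of $\Theta_n$ with polynomially many points. Moving to the nearest net point changes $S_{lj}$ and $N_j$ by $O(1/n)$. For large $s$, a union bound gives (12) at all net points. Hence (10), with a larger $L$, and the bound on $e_j-N_j$ hold throughout $\Theta_n$.

It remains to bound $N$. Replacing $\beta$ by $\beta_0$ changes each $\kappa_l(u_{ij})$ by $O(n^{-1/2}/h)$. By C4, $\varepsilon$ has all moments. Applying (11) given the covariates yields

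$$E\|N_j(\beta,h)-N_j(\beta_0,h)\|^s\le C(nh^2)^{-s}.$$

This difference thus exceeds $h^2$ in norm with probability $O(n^{-s/5})$. A union bound over $j$ and the net reduces the problem to $\beta=\beta_0$.

Finally, $\partial_h\{h^{-1}\kappa_l(x/h)\}=-h^{-2}\kappa_{l+1}'(x/h)$ for almost every $h$. By C1 and C5, $E\|\partial_hN_j(\beta_0,h)\|^2\le C/(nh^3)=O(h^2)$. Therefore

$$\sup_h\|N(\beta_0,h)\|_n\le\|N(\beta_0,C_1n^{-1/5})\|_n+\int_{C_1n^{-1/5}}^{C_2n^{-1/5}}\|\partial_hN(\beta_0,h)\|_n\,dh=O_p(n^{-2/5}).\qquad\square$$

**Proof of Corollary 2** By Lemma 2, or its uniform version above, the unpenalized estimate satisfies $\|\tilde\eta-\eta_0\|_n=\|H^{-1}e\|_n=O_p(h^2)$. By C2 and the law of large numbers,

$$n^{-1}\|\tilde c_k\|^2\to Eg_k^2(X^\top\beta_0)>0\quad(k\le q_0),\qquad n^{-1}\|\tilde d_k\|^2\to Eg_k'^2(X^\top\beta_0)>0\quad(k\le d_0)$$

in probability. For the remaining indices, $n^{-1/2}\|\tilde c_k\|=O_p(h^2)$ and $n^{-1/2}\|\tilde d_k\|=O_p(h)$ respectively. Thus

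$$\phi_n=O_p(\lambda_{10}),\quad\chi_n=O_p(\lambda_{20}),\quad\frac1{\varphi_n}=O_p\Big(\frac{h^2}{\lambda_{10}}\Big),\quad\frac1{\min(\varphi_n',\psi_n)}=O_p\Big(\frac h{\lambda_{20}}\Big).$$

In particular $\chi_n/\psi_n=O_p(h)$, which gives (5). Under the stated rates for $\lambda_{10}$ and $\lambda_{20}$, the same bounds give (6), and Remark 1 applies. □
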